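\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Insider Trading in Continuous Time when Dynamic Information Becomes Public with a Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves a Kyle market in which a risk neutral insider receives a continuous flow of Gaussian news, and each item is \emph{published after a delay} that is bounded and known to her. The firm value is linear in the news, volatilities are normalized to one, and trading at rate $\alpha$ costs $c\alpha^2/2$ with $c>0$. For every distribution of the delay there is exactly one stationary equilibrium strategy and price process, within a square integrable class that imposes neither linearity nor a Markov structure. The insider trades undetected, and the equilibrium is constructed from the scalar equation $y'^2-yy''=F$, where $F$ is the tail of the delay distribution. For a fixed delay $\delta$ the strategy has Bessel kernels, and Kyle's lambda is $\sin(q\delta)$, where $cq=\cos(q\delta)$. I also show that $a)$ with a fixed delay, the least mean square rate of a stationary strategy that preserves the price dynamics of the frictionless market without publications is $\pi^2/(4\delta)$, and that $b)$ the finite horizon market has a unique equilibrium whose strategy, for constant news intensity, stays within a bounded $L^2$ distance of the stationary one for all horizons.
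\end{abstract}

\section{Introduction}

The value of a piece of private information depends on two dates: the one at which the insider learns it, and the one at which everybody else does. In the models of Kyle \cite{K} and Back \cite{B} these are the opening and the close of the market.

The first date has since been made flexible. Back and Pedersen \cite{BP} and Danilova \cite{D} let the insider watch a firm value $Z_t$ that keeps moving while she trades. Danilova shows that, if the signal is precise enough, the insider can take the price to the fundamental value while remaining \emph{inconspicuous}, meaning that the total order is a Brownian motion for the market makers. More general signals are treated in \cite{CCD}, \cite{MT} and \cite{CENV}. In these papers, however, the second date is the same for all the news, and this remains true when it is made random, as in \cite{CS}. The reason offered in \cite{D} is that the market cannot follow the firm value in real time. There is a natural intermediate case: the market does follow the firm value, but it is late. What is the equilibrium if the insider sees $Z_t$ and the market makers see $Z_{t-\delta}$? Can she still hide, and how much of the news reaches the price through her orders?

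The existing constructions do not answer these questions, because $i)$ the trading rate in \cite{D} is correlated with every past piece of news, so that the publications would expose it, and $ii)$ the insider must now keep track of a continuum of items with different expiry dates. Information that expires has mostly been studied where the second difficulty is absent: it lasts one trading round in \cite{AP}, and concerns a single announcement in \cite{Br}. The stationary model of \cite{CV} has a finite dimensional state. Stationary \emph{linear} equilibria with longer memory are characterized in discrete time in \cite{BST} and \cite{V}, by fixed point equations that are in general solved numerically.

In this paper I solve the problem for an arbitrary bounded distribution of delays, assuming that the insider knows when each item will be published. Relative to \cite{D}, I take the payoff to be linear in the signal, and I charge the insider a quadratic cost on her trading rate, which can be read as a transaction cost or as an expected legal penalty. This cost was studied, with static information, in \cite{BD} and \cite{C}. Also with static information and a convex cost, \cite{QZ} proves uniqueness without structural restrictions when the horizon is short.

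I show that the stationary equilibrium is unique among \emph{all} square integrable stationary strategies and pricing rules, and that the insider is inconspicuous in it. The equilibrium reduces to one scalar boundary value problem, whose solution defines the potential of a Schr\"odinger operator on the half line. The trading strategy is read off from the Jost and regular solutions of this operator, and the price impact from its Weyl function. For a fixed delay all of this is explicit, and the closed form yields a sharp bound: against rational prices, a stationary strategy with mean square rate $A\le\pi^2/(4\delta)$ earns at most $\sin\sqrt{\delta A}$ per unit of time before costs. At the threshold $A=\pi^2/(4\delta)$, which is the limit of vanishing cost, the publications cease to move the price and the pricing rule of \cite{D} reappears. The sine bound also holds in the original setting of \cite{D}, with delayed publication added, for every square integrable payoff. Finally, I prove existence and uniqueness on a finite horizon, for any deterministic square integrable volatility of the news. For constant volatility I bound the distance to the stationary strategy uniformly in the horizon. I know of no earlier explicit solution, or uniqueness theorem, for a continuous time Kyle market with such rolling publication.

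Several tools are borrowed. Frequency domain methods for stationary Kyle markets appear in \cite{BST}. The view of the insider's problem as an optimization over couplings of the signal with a Brownian order flow comes from the transport approach of \cite{CENV} and \cite{ENV}, and the link between quadratic cost and entropy is in \cite{C}. The kernel representations are the transformation operators of Sturm--Liouville theory \cite{M}, and the finite horizon construction is modeled on the maximum entropy band extension of \cite{DG}.

Section 2 describes the market. The stationary equilibrium is constructed, and shown to be unique, in Section 3. Section 4 treats the fixed delay and the frictionless limit, and Section 5 the finite horizon. Section 6 concludes.

\section{The Model Setup}

Fix $\delta>0$, $c>0$ and a probability measure $\nu$ on $(0,\delta]$, and let
\[
F(r)=\nu((r,\delta]),\qquad 0\le r\le\delta .
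\]
The stochastic basis $(\Omega,\cF,(\cF_t)_{t\in\R},\mathbb P)$ carries a standard Brownian motion $B$ indexed by $\R$, and an independent Gaussian white noise $W(ds,da)$ on $\R\times(0,\delta]$ with intensity $ds\,\nu(da)$. The increments of $(B,W)$ before $t$ are $\cF_t$ measurable, and those after $t$ are independent of $\cF_t$. All $\sigma$-fields are completed. There is also a measurable group $(\Theta_t)$ of measure preserving maps that shift the noises and the filtration by $t$, and a process is called \emph{stationary} if $X_t=X_0\circ\Theta_t$. The canonical space of the noises is an example. Larger bases are allowed, so mixed strategies are included.

The item of news $W(ds,da)$ is learned by the insider at time $s$ and published at time $s+a$. The firm value accumulates the news, $dZ_t=W(dt,(0,\delta])$, and is therefore a standard Brownian motion. Its unpublished part is
\[
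U_t=\iint 1_{\{s\le t<s+a\}}\,W(ds,da).
\]
If $\nu$ is the point mass at $\delta$, the published part $Z_t-U_t$ is simply $Z_{t-\delta}$. The levels of $Z$ and $B$ play no role. The interest rate is zero, and there are three kinds of agents.

\begin{itemize}
\item \emph{Noise traders} submit the orders $dB_t$.

\item \emph{Market makers} see the total order $dY_t=\alpha_t\,dt+dB_t$, where $\alpha$ is the insider's trading rate, and they read the publications. Their information $\cF^M_t\subset\cF_t$ is generated by the increments of $Y$ before $t$ and by the restriction of $W$ to $\{s+a\le t\}$. They quote the published value plus a correction $p_t$, so that
\[
P_t=(Z_t-U_t)+p_t,\qquad Z_t-P_t=U_t-p_t .
\]

\item \emph{The insider} has the information $\cF_t$. In particular, as in \cite{D}, she knows the past noise trades. She is risk neutral, pays $\frac c2\alpha_t^2\,dt$ for trading, and maximizes her expected profit per unit of time.
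\end{itemize}

\begin{definition}
A trading strategy is \emph{admissible} if it is stationary and $\alpha_0\in L^2(\cF_0)$. It is \emph{inconspicuous} if $\E[\alpha_0|\cF^M_0]=0$. In that case $Y$ is, by L\'evy's theorem, a Brownian motion in the filtration $\cF^M$.
\end{definition}

\begin{definition}
A \emph{pricing rule} is a measurable functional $H$ that gives $p_0$ in terms of the public history at time $0$, with $p_t=p_0\circ\Theta_t$. It is \emph{admissible} if $\E[p_0^2]<\infty$ under every admissible strategy. It is \emph{rational} for $\alpha$ if, under $\alpha$, $p_0=\E[U_0|\cF_0^M]$.
\end{definition}

\begin{definition}
An admissible pair $(H,\alpha)$ is a \emph{stationary equilibrium} if $H$ is rational for $\alpha$, and $\alpha$ maximizes over admissible strategies the objective
\[
\cJ(\alpha,H)=\E\Big[(U_0-p_0)\alpha_0-\frac c2\alpha_0^2\Big].
\]
\end{definition}

\begin{remark}
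Since $p_0$ is $\cF^M_0$ measurable, an inconspicuous strategy earns the same amount against every admissible pricing rule, namely
\begin{equation}\label{same}
\cJ(\alpha,H)=\E\Big[U_0\alpha_0-\frac c2\alpha_0^2\Big].
\end{equation}
\end{remark}

\begin{remark}\label{functional}
The rules constructed below contain integrals $\int\varphi\,dY$ with deterministic $\varphi\in L^1\cap L^2$. These are functionals of the path that do not depend on the strategy. Indeed, if step functions converge to $\varphi$ geometrically fast in both norms, their integrals converge almost surely under every admissible strategy.
\end{remark}

\section{The Stationary Equilibrium}

The main result is stated in terms of a few deterministic functions, which are introduced in the next two lemmas. Both are proved in Appendix A.

\begin{lemma}\label{ylem}
There is a unique positive function $y$ on $[0,\delta]$, with Lipschitz derivative, such that
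\begin{equation}\label{yeq}
y'^2-yy''=F\ \text{ a.e.},\qquad y(0)=c,\qquad y'(\delta)=0 .
\end{equation}
It is nondecreasing and satisfies $y''=-Qy$ a.e., where
\begin{equation}\label{Qdef}
Q(r):=\frac{F(r)-y'(r)^2}{y(r)^2}=\int_{(r,\delta]}\frac{\nu(da)}{y(a)^2}.
\end{equation}
Moreover, with $\lambda:=y'(0)$,
\begin{equation}\label{gamma}
\gamma:=\lambda-\frac c2\int_0^\delta Q\,dr
=\min\Big\{\frac c2\int_0^\delta\frac{x'^2+F}{x^2}\,dr:\ x\in H^1[0,\delta],\ x>0,\ x(0)=c\Big\},
\end{equation}
and the minimum is attained at $y$.
\end{lemma}

For $z\in\mathbb C$, let $g(r,z)$ and $h(r,z)$ solve the linear equations
\begin{align*}
g''-zg'+Qg&=0, & g(\delta,z)&=1, & g'(\delta,z)&=0,\\
h''+zh'+Qh&=0, & h(0,z)&=0, & h'(0,z)&=1,
\end{align*}
where primes denote derivatives in $r$. Set
\[
G(z)=g(0,z),\qquad \psi(r,z)=\frac{c\,g(r,z)}{G(z)} .
\]
Thus $e^{-zr/2}g$ is the Jost solution of the operator $-d^2/dr^2-Q$, and $G$ is its Jost function. I write $\hat\varphi(z)=\int_\R e^{-zu}\varphi(u)\,du$, and extend functions on $[0,\infty)$ by zero.

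\begin{lemma}\label{klem}
The function $G$ has no zeros in $\{\operatorname{Re}z\ge0\}$, and there are real functions $k,n_a,\ell,\kappa_a$ on $[0,\infty)$, jointly measurable in $a$ and their argument, with
\[
\hat k=1-G,\qquad \hat n_a=\frac{h(a,z)}{y(a)},\qquad
\hat\ell=\frac{\lambda-\psi'(0,z)}{z},\qquad
\hat\kappa_a=\frac1z\Big(1-\frac{e^{-za}\psi(a,z)}{y(a)}\Big).
\]
They are bounded by $Ce^{-\varepsilon u}$, for some $C,\varepsilon>0$ independent of $a$, and have the following properties.
\begin{enumerate}
\item $k$ is continuous, vanishes on $[\delta,\infty)$, and $k(0)=\int_0^\delta Q\,dr$. The function $n_a$ vanishes on $(a,\infty)$, and $\int\hat n_a(0)\,\nu(da)=\lambda$.
\item $\ell$ is continuous with $\ell(0)=\lambda$. The function $\kappa_a$ equals $1$ on $[0,a)$, and $\kappa_a(a+)=1-c/y(a)$.
\item On the imaginary axis,
\begin{align}
|G|^2+\int|\hat n_a|^2\,\nu(da)&=1,\label{unit}\\
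c+\hat\ell+\overline{\hat\ell}&=c\,|G|^{-2}.\label{conc}
\end{align}
\item On the imaginary axis, $1-1/\overline G$ and $\hat\kappa_a-c\,|G|^{-2}\hat n_a$ are transforms of square integrable functions supported in $(-\infty,0]$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{main}
Let $c>0$ and let $\nu$ be any probability measure on $(0,\delta]$. The pricing rule $H^*$ given by
\begin{equation}\label{price}
p_t=\int_{-\infty}^t\ell(t-s)\,dY_s-\iint_{\{s+a\le t\}}\kappa_a(t-s)\,W(ds,da)
\end{equation}
and the strategy
\begin{equation}\label{strat}
\alpha^*_t=\iint n_a(t-s)\,W(ds,da)-\int_{t-\delta}^tk(t-s)\,dB_s
\end{equation}
form a stationary equilibrium. The strategy $\alpha^*$ is inconspicuous, and per unit of time it earns $\lambda$ before costs and $\gamma$ after costs. Every stationary equilibrium has this strategy and the same price process.
\end{theorem}

In equilibrium, therefore: \emph{a)} the insider's trading rate does not depend on an item once it has been published, nor on noise trades older than $\delta$; \emph{b)} the impact of an order starts at $\lambda$ and dies out exponentially fast, although the order flow is serially independent; and \emph{c)} on publication, an item with delay $a$ moves the price by only the fraction $c/y(a)$ of its size. By (\ref{Qdef}) at $r=0$, the two sensitivities are tied by
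\[
\lambda^2+\int\Big(\frac{c}{y(a)}\Big)^2\nu(da)=1 .
\]

\begin{remark}
Replacing $\nu$ by a mean preserving spread cannot raise $\gamma$. To see this, use the solution $y$ for $\nu$ as a test function in (\ref{gamma}) for the new distribution. We have $\int Fy^{-2}dr=\int\varphi\,d\nu$ with $\varphi(a)=\int_0^ay^{-2}dr$, and $\varphi$ is concave because $y$ is nondecreasing. Among delays with a given mean, the fixed one is thus the best for the insider.
\end{remark}

The proof of the theorem is divided into three propositions, which deal in turn with the insider's problem, existence and uniqueness. I use the following terminology. A process
\[
X_t=\int_\R\varphi(t-s)\,dB_s+\iint\varphi_a(t-s)\,W(ds,da)
\]
with square integrable kernels has the \emph{transfer function} $(\hat\varphi,\hat\varphi_a)$, taken on the imaginary axis. If the kernels are supported in $(-\infty,0]$, then $X_t$ involves only increments after $t$, and so $\E[X_t|\cF_t]=0$.

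Let $Y^*$ and $P^*$ be the total order and the price under $(H^*,\alpha^*)$. The transfer function of $\alpha^*$ is $(G-1,\hat n_a)$. By the stochastic Fubini theorem, for $\varphi\in L^1\cap L^2$, that of $\int\varphi(t-s)\,dY^*_s$ is $(\hat\varphi G,\hat\varphi\hat n_a)$.

\begin{proposition}\label{opt}
The rule $H^*$ is admissible, and the process
\begin{equation}\label{Ddef}
D_t=Z_t-P^*_t-c\alpha^*_t-\int_0^\infty\ell(u)\alpha^*_{t+u}\,du
\end{equation}
satisfies $\E[D_t|\cF_t]=0$. For every admissible strategy $\alpha$,
\begin{equation}\label{loss}
\cJ(\alpha,H^*)\le\cJ(\alpha^*,H^*)-\frac c2\,\E[(\alpha_0-\alpha_0^*)^2].
\end{equation}
\end{proposition}

\begin{proof}
Admissibility follows from the exponential bounds on $\ell$ and $\kappa_a$. Since $\kappa_a=1$ on $[0,a)$, under any strategy we have
\[
Z_t-P_t=\iint\kappa_a(t-s)\,W(ds,da)-\int_{-\infty}^t\ell(t-s)\,dY_s .
\]
By (\ref{conc}), the two components of the transfer function of $D$ are
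\begin{align*}
-\hat\ell G-\big(c+\overline{\hat\ell}\,\big)(G-1)&=c\big(1-1/\overline G\big)+\overline{\hat\ell},\\
\hat\kappa_a-\big(\hat\ell+c+\overline{\hat\ell}\,\big)\hat n_a&=\hat\kappa_a-c\,|G|^{-2}\hat n_a .
\end{align*}
Part 4 of Lemma \ref{klem} shows that both kernels are supported in $(-\infty,0]$. Hence $\E[D_t|\cF_t]=0$.

Now let $\alpha=\alpha^*+\eta$. The deviation raises $p_0$ by $\int_0^\infty\ell(u)\eta_{-u}\,du$, and stationarity gives $\E[\eta_{-u}\alpha_0^*]=\E[\eta_0\alpha^*_u]$. Expanding the objective, we get
\[
\cJ(\alpha,H^*)-\cJ(\alpha^*,H^*)=\E[D_0\eta_0]-\frac c2\E[\eta_0^2]-\int_0^\infty\ell(u)\,\E[\eta_0\eta_{-u}]\,du .
\]
The first term is zero. Write $\E[\eta_0\eta_u]=\int e^{i\omega u}\mu(d\omega)$ with a finite symmetric measure $\mu$. By (\ref{conc}), the other two terms add up to $-\frac c2\int|G(i\omega)|^{-2}\mu(d\omega)$. Since $|G|\le1$ by (\ref{unit}), this is at most $-\frac c2\E[\eta_0^2]$.
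\end{proof}

The rationality of $H^*$ will follow from the same first order condition, once we know that the market makers cannot forecast the insider's trades.

\begin{lemma}\label{incon}
The strategy $\alpha^*$ is inconspicuous, $\E[U_0\alpha_0^*]=\lambda$, and $\E[(\alpha_0^*)^2]=\int_0^\delta Q\,dr$.
\end{lemma}

\begin{proof}
Let $\varphi\in L^1\cap L^2$ be supported in $[0,\infty)$. By Plancherel's theorem and (\ref{unit}),
\begin{align*}
\E\Big[\alpha_0^*\int\varphi(-s)\,dY^*_s\Big]
&=\frac1{2\pi}\int\overline{\hat\varphi}\,\Big((G-1)\overline G+\int|\hat n_a|^2\nu(da)\Big)\,d\omega\\
&=\frac1{2\pi}\int\overline{\hat\varphi}\;\overline{\hat k}\,d\omega=\int\varphi(u)k(-u)\,du=0 .
\end{align*}
Since $n_a$ vanishes on $(a,\infty)$, the variable $\alpha_0^*$ is also uncorrelated with the published news. All these variables are jointly Gaussian, so $\alpha_0^*$ is independent of $\cF_0^M$.

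Next, $\E[U_0\alpha_0^*]=\int\hat n_a(0)\,\nu(da)=\lambda$. Finally, the autocovariance of $\alpha^*$ has the transform $|G-1|^2+1-|G|^2=\hat k+\overline{\hat k}$. Being continuous, it equals $k(|u|)$, and so $\E[(\alpha^*_0)^2]=k(0)=\int_0^\delta Q\,dr$.
\end{proof}

\begin{proposition}\label{exist}
The pair $(H^*,\alpha^*)$ is a stationary equilibrium, and $\cJ(\alpha^*,H)=\gamma$ for every admissible $H$.
\end{proposition}

\begin{proof}
Optimality is (\ref{loss}). By Lemma \ref{incon}, $\E[\alpha^*_u|\cF_0^M]=0$ for all $u\ge0$. Conditioning (\ref{Ddef}) on $\cF_0^M$ therefore gives $\E[U_0-p_0|\cF_0^M]=0$, which is rationality. The value of the objective follows from (\ref{same}), Lemma \ref{incon} and (\ref{gamma}).
\end{proof}

It remains to prove uniqueness. For an admissible $\alpha$, let
\[
\Pi(\alpha)=\E\big[\big(U_0-\E[U_0|\cF^M_0]\big)\alpha_0\big]
\]
be its profit before costs when prices are rational for it.

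\begin{proposition}\label{uniq}
Every admissible strategy satisfies
\begin{equation}\label{upper}
\Pi(\alpha)-\frac c2\E[\alpha_0^2]\le\gamma-\frac c4\,\E[(\alpha_0-\alpha_0^*)^2].
\end{equation}
Consequently, every stationary equilibrium has the strategy $\alpha^*$ and the price $P^*$.
\end{proposition}

\begin{proof}
Let $\cF^M$ be the public filtration under $\alpha$. Put $b_t=\E[\alpha_0|\cF_0^M]\circ\Theta_t$ and $\beta=\alpha-b$. The strategy $\beta$ is admissible, and its total order is $dY_t-b_t\,dt$. Hence the public information at time $0$ under $\beta$ is contained in $\cF^M_0$. Since $\E[\beta_0|\cF_0^M]=0$, it follows that $\beta$ is inconspicuous.

Moreover, $\Pi(\alpha)=\E[U_0\beta_0]$ and $\E[\alpha_0^2]=\E[\beta_0^2]+\E[b_0^2]$. By (\ref{same}) and (\ref{loss}),
\[
\Pi(\alpha)-\frac c2\E[\alpha_0^2]=\cJ(\beta,H^*)-\frac c2\E[b_0^2]
\le\gamma-\frac c2\E\big[(\beta_0-\alpha_0^*)^2+b_0^2\big],
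\]
which implies (\ref{upper}).

Let $(H,\alpha)$ be a stationary equilibrium. By rationality, the left side of (\ref{upper}) is $\cJ(\alpha,H)$. By optimality and Proposition \ref{exist}, it is at least $\cJ(\alpha^*,H)=\gamma$. Thus $\alpha=\alpha^*$, and rationality then determines the price.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{The Fixed Delay Equilibrium}

In this section $\nu$ is the point mass at $\delta$, so the market makers see $Z_{t-\delta}$. For $0<q\le\pi/(2\delta)$ and $0<u<\delta$, let
\[
n^q(u)=q\,J_0\big(2q\sqrt{u(\delta-u)}\big),\qquad
k^q(u)=q\sqrt{\frac{\delta-u}{u}}\;J_1\big(2q\sqrt{u(\delta-u)}\big),
\]
where $J_0$ and $J_1$ are Bessel functions, and define
\[
\alpha^q_t=\int_{t-\delta}^tn^q(t-s)\,dZ_s-\int_{t-\delta}^tk^q(t-s)\,dB_s .
\]
I write $\alpha^\circ$, $n^\circ$ and $k^\circ$ when $q=\pi/(2\delta)$.

\begin{theorem}\label{fixed}
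Suppose that every item is published after the delay $\delta$.
\begin{enumerate}
\item For $c>0$ the equilibrium strategy is $\alpha^q$, where $q$ is the unique root in $(0,\pi/(2\delta))$ of $cq=\cos(q\delta)$. Moreover,
\[
\lambda=\sin(q\delta),\qquad \E[(\alpha_0^q)^2]=q^2\delta,\qquad \gamma=\sin(q\delta)-\tfrac12q\delta\cos(q\delta).
\]
\item Every admissible strategy satisfies
\begin{equation}\label{sine}
\Pi(\alpha)\le\sin\Big(\min\Big\{\sqrt{\delta\,\E[\alpha_0^2]},\ \frac\pi2\Big\}\Big).
\end{equation}
If $\E[\alpha_0^2]=q^2\delta$ with $0<q\le\pi/(2\delta)$, equality holds if and only if $\alpha=\alpha^q$.
\item The strategy $\alpha^\circ$ is inconspicuous, has mean square $\pi^2/(4\delta)$, and its rational price satisfies $dP=dY$. Every other admissible strategy whose rational price satisfies $dP=dY$ has a strictly larger mean square.
\end{enumerate}
\end{theorem}

A single angle $q\delta$ thus describes the market: the price responds to orders with its sine, and to publications with its cosine. The rule $dP=dY$ in part 3 is the Markovian pricing rule of \cite{D} for a linear payoff. However short the delay, the insider can therefore make the publications irrelevant for the price, and the theorem gives the exact amount of trading that this takes.

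\begin{proof}
1. The solution of (\ref{yeq}) is $y(r)=q^{-1}\cos(q(\delta-r))$, and $Q=q^2$ on $[0,\delta)$. This gives the three constants, and also $G(0)=\cos(q\delta)$.

The kernels solve (\ref{keq}) and (\ref{meq}) of Appendix A. Use the variables $(u,w)$, with $w=\delta-r-u$ in the first equation and $w=r-u$ in the second. In both cases the double integral becomes $q^2$ times the integral over the rectangle $[0,u]\times[0,w]$, and the free terms are $q^2w$ and $1$. Iteration gives
\[
k(r,u)=q^2w\sum_{j\ge0}\frac{(-q^2uw)^j}{j!\,(j+1)!},\qquad
m(r,u)=\sum_{j\ge0}\frac{(-q^2uw)^j}{(j!)^2}.
\]
Hence $k=k(0,\cdot)=k^q$ and $n_\delta=q\,m(\delta,\cdot)=n^q$.

2. Let $A=\E[\alpha_0^2]$, which we may take to be positive. Every $q\in(0,\pi/(2\delta))$ arises from some $c>0$, so (\ref{upper}) gives
\begin{equation}\label{qineq}
\Pi(\alpha)\le\sin(q\delta)+\frac c2(A-q^2\delta)-\frac c4\,\E[(\alpha_0-\alpha_0^q)^2],\qquad c=\frac{\cos(q\delta)}q .
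\end{equation}
If $A<\pi^2/(4\delta)$, choose $q^2\delta=A$. Since $\Pi(\alpha^q)=\sin(q\delta)$, both claims follow. For any $A$, letting $q\uparrow\pi/(2\delta)$ gives $\Pi(\alpha)\le1$, which completes the proof of (\ref{sine}).

As $q\uparrow\pi/(2\delta)$ the kernels converge uniformly, so $\alpha^q_0\to\alpha_0^\circ$ in $L^2$, and the covariances computed in Lemma \ref{incon} pass to the limit. Thus $\alpha^\circ$ is inconspicuous, its mean square is $\pi^2/(4\delta)$, and $\Pi(\alpha^\circ)=1$. Conversely, if $A=\pi^2/(4\delta)$ and $\Pi(\alpha)=1$, then (\ref{qineq}) yields $\E[(\alpha_0-\alpha_0^q)^2]\le2(A-q^2\delta)\to0$. Hence $\alpha=\alpha^\circ$.

3. In the same limit we obtain $\int_0^\delta n^\circ\,du=\int_0^\delta k^\circ\,du=1$. Under $\alpha^\circ$, the stationary process
\[
X_t=\int_{t-\delta}^t\Big(\int_{t-s}^\delta n^\circ(u)\,du\Big)dZ_s-\int_{t-\delta}^t\Big(\int_{t-s}^\delta k^\circ(u)\,du\Big)dB_s
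\]
therefore satisfies $dX=dZ-dB-\alpha^\circ dt=dZ-dY$. Put $p=U-X$. Its increments $dp_t=dY_t-dZ_{t-\delta}$ are public. It is centered, and its values at times more than $\delta$ apart are independent. Hence
\[
p_0=\lim_{T\to\infty}\frac1T\int_{-T}^0(p_0-p_s)\,ds\quad\text{in }L^2,
\]
so $p_0$ is $\cF_0^M$ measurable. Furthermore, $X_0=X_\delta-(Z_\delta-Z_0)+(Y_\delta-Y_0)$, and each of the three terms has zero expectation given $\cF^M_0$. It follows that $p_0=\E[U_0|\cF_0^M]$. The rational price is then $Z-X$, and $dP=dY$.

Finally, whenever $dP=dY$, It\^o's formula gives
\begin{equation}\label{ito}
\E\int_0^T(Z_t-P_t)\alpha_t\,dt=T+\tfrac12\E[(Z_0-P_0)^2]-\tfrac12\E[(Z_T-P_T)^2].
\end{equation}
If $P$ is the rational price of an admissible $\alpha$, then $Z-P$ is stationary, and so $\Pi(\alpha)=1$. The last claim now follows from part 2.
\end{proof}

\begin{remark}
Identity (\ref{ito}) also holds if, facing the rule $dP=dY$, the insider switches at time $0$ from $\alpha^\circ$ to any adapted rate with $\E\int_0^T\alpha_t^2dt<\infty$ for all $T$. Hence $\alpha^\circ$ and this rule form an equilibrium of the frictionless market for the long run average criterion. I do not claim uniqueness of equilibrium when $c=0$.
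\end{remark}

\begin{remark}
With $\chi^2=q^2-z^2/4$, the transforms are
\[
G=e^{-z\delta/2}\Big(\cos\chi\delta+\frac z{2\chi}\sin\chi\delta\Big),\qquad
\hat n_\delta=e^{-z\delta/2}\,\frac q\chi\sin\chi\delta .
\]
These functions are classical. They are the amplitudes of a two level system under a rectangular pulse in Rabi's formula \cite{R}, and $q\delta=\pi/2$ is the pulse that exchanges the two levels. Here it exchanges noise and news in the order flow. A related extremal problem for polynomials, which led me to these functions, is solved in \cite{LSV}.
\end{remark}

The bound (\ref{sine}) does not depend on stationarity or on the linearity of the payoff. The following version is proved in Appendix B, independently of Theorem \ref{main}.

\begin{proposition}\label{general}
Let $Z_t=v+\int_0^t\sigma_z(s)\,dB^1_s$, $t\in[0,1]$, be the signal of \cite{D}, independent of the noise trades, and let the payoff $f(Z_1)$ be square integrable. Suppose that at time $t$ the market makers see $Y_{[0,t]}$ and, if $t\ge\delta$, also $Z_{[0,t-\delta]}$, and that $P_t$ is their conditional expectation of $f(Z_1)$. Then every progressively measurable rate with $A=\E\int_0^1\alpha_t^2\,dt<\infty$ satisfies
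\[
\E\int_0^1(f(Z_1)-P_t)\,\alpha_t\,dt\le\sqrt{\operatorname{Var}f(Z_1)}\;\sin\big(\min\{\sqrt{\delta A},\pi/2\}\big).
\]
\end{proposition}

\section{Finite Horizon Equilibrium}

I now return to a general $\nu$, and let trading take place on $[0,T]$. Given $\sigma_z\in L^2[-\delta,T]$, the firm value is
\[
Z_t=\iint 1_{\{-\delta\le s\le t\}}\,\sigma_z(s)\,W(ds,da),
\]
and the stock pays $Z_T$ at time $T$. The news received before time $0$ is the insider's initial information. The public information $\cF_t^M$ is generated by the increments of $Y$ on $[0,t]$ and by $W$ on $\{s\ge-\delta,\ s+a\le t\}$.

A strategy is admissible if it is $(\cF_t)$ progressively measurable and $\|\alpha\|_T^2:=\E\int_0^T\alpha_t^2\,dt<\infty$. A pricing rule gives $P_t$ as a progressively measurable functional of the public history, and is admissible if $\|P\|_T<\infty$ under every admissible strategy. The insider maximizes her expected final wealth net of costs,
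\[
\cJ_T(\alpha,H)=\E\int_0^T\Big((Z_t-P_t)\alpha_t-\frac c2\alpha_t^2\Big)dt .
\]
Rationality means $P_t=\E[Z_T|\cF_t^M]$, and inconspicuousness means $\E[\alpha_t|\cF_t^M]=0$, both for almost every $t$. Equilibrium is defined as before.

\begin{theorem}\label{finite}
For every $c>0$, $\nu$, $T$ and $\sigma_z$ as above there is an equilibrium. Its strategy $\alpha^T$ and its price are unique up to $dt\otimes d\mathbb P$ null sets, and $\alpha^T$ is linear in the noises and inconspicuous. If $\sigma_z\equiv1$, then the equilibrium profit $\gamma_T$ and the strategy satisfy
\[
\gamma T\le\gamma_T\le\gamma(T+\delta),\qquad
\E\int_0^T(\alpha^T_t-\alpha_t^*)^2\,dt\le\frac{2\gamma\delta}{c}.
\]
\end{theorem}

The last bound does not grow with $T$. The stationary strategy therefore describes a long market at most dates, even though stationarity is no longer imposed on anybody.

The proof uses the factorization theorem of Gohberg and Krein \cite[Chapter IV]{GK}. Call an operator on $L^2[0,T]$ \emph{Volterra} if it has a square integrable kernel $V(t,s)$ that vanishes for $s>t$. The theorem says that if $S$ is self-adjoint and Hilbert--Schmidt, and $I-S$ is positive and invertible, then $I-S=\Gamma\Gamma^*$, where $\Gamma-I$ and $\Gamma^{-1}-I$ are Volterra.

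\begin{proof}
I) \emph{Construction.} Consider the Hilbert space of Hilbert--Schmidt operators
\[
K:L^2\big([-\delta,T]\times(0,\delta],\,ds\,\nu(da)\big)\to L^2[0,T]
\]
whose kernel $K(t;s,a)$ vanishes outside $\Delta=\{s\le t<s+a\}$. On this space define
\[
\Phi(K)=\langle1,K\sigma_z\rangle-\frac c2\sum_{j\ge1}\frac1j\operatorname{tr}\big((KK^*)^j\big).
\]
Each trace is the $2j$-th power of a Schatten norm, so it is convex and continuous. Hence $\Phi$ is concave and weakly upper semicontinuous. The term $j=1$ makes it tend to $-\infty$ with the Hilbert--Schmidt norm, so it has a maximizer $K$.

The series is finite exactly on the open set where the operator norm of $K$ is less than one, and there it can be differentiated term by term. The first order condition says that the operator
\[
M=c(I-KK^*)^{-1}K
\]
has kernel $M(t;s,a)=\sigma_z(s)$ almost everywhere on $\Delta$.

Factor $I-KK^*=\Gamma\Gamma^*$, and let $\mathsf k(t,s)$ be the kernel of $I-\Gamma$. The operator $c(I-KK^*)^{-1}-cI$ is self-adjoint and Hilbert--Schmidt. Restricting its kernel to $s\le t$ gives a Volterra operator $\Lambda$ with
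\begin{equation}\label{concT}
cI+\Lambda+\Lambda^*=c(I-KK^*)^{-1}\ge cI .
\end{equation}
Define a strategy $\alpha^T$ and, using Remark \ref{functional}, an admissible rule $H^T$ by
\begin{align*}
\alpha^T_t&=\iint K(t;s,a)\,W(ds,da)-\int_0^t\mathsf k(t,s)\,dB_s,\\
P_t&=\int_0^t\Lambda(t,s)\,dY_s+\iint_{\{s\ge-\delta,\ s+a\le t\}}\big(\sigma_z(s)-M(t;s,a)\big)\,W(ds,da).
\end{align*}

II) \emph{Verification.} In terms of the noises $(dB,W)$, the strategy $\alpha^T$ is given by the operators $(\Gamma-I,K)$, and its total order by $(\Gamma,K)$. For $\varphi\in L^2[0,T]$, the function $t\mapsto\E[\alpha_t^T\int\varphi\,dY]$ is therefore
\[
\big((\Gamma-I)\Gamma^*+KK^*\big)\varphi=(I-\Gamma^*)\varphi .
\]
For $\varphi=1_{[0,r]}$ it vanishes at almost every $t>r$, and it suffices to consider rational $r$. Since $K$ is supported in $\Delta$, the rate $\alpha^T_t$ is also uncorrelated with the published news. By joint Gaussianity, $\alpha^T$ is inconspicuous.

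Because $M=\sigma_z$ on $\Delta$, we have
\[
Z_t-P_t=\iint_{\{s\le t\}}M(t;s,a)\,W(ds,da)-\int_0^t\Lambda(t,s)\,dY_s .
\]
Under $\alpha^T$, let $D=Z-P-c\alpha^T-\Lambda^*\alpha^T$. By (\ref{concT}), its kernels with respect to $dB$ and $W$ are
\begin{align*}
-\Lambda\Gamma-(cI+\Lambda^*)(\Gamma-I)&=c\big(I-(\Gamma^{-1})^*\big)+\Lambda^*,\\
1_{\{s\le t\}}M-(\Lambda+cI+\Lambda^*)K&=-1_{\{s>t\}}M .
\end{align*}
Both vanish for $s<t$, so $\E[D_t|\cF_t]=0$ for almost every $t$. Conditioning on $\cF_t^M$ and using inconspicuousness shows that $H^T$ is rational. Put $\gamma_T=\cJ_T(\alpha^T,H^T)$. For $\alpha=\alpha^T+\eta$,
\begin{equation}\label{lossT}
\cJ_T(\alpha,H^T)=\gamma_T+\E\langle D,\eta\rangle-\tfrac12\E\langle\eta,(cI+\Lambda+\Lambda^*)\eta\rangle\le\gamma_T-\frac c2\|\eta\|_T^2 .
\end{equation}
Thus $(H^T,\alpha^T)$ is an equilibrium.

III) \emph{Uniqueness.} Let $(H,\alpha)$ be an equilibrium, let $b$ be a progressively measurable version of $\E[\alpha_t|\cF_t^M]$, and let $\beta=\alpha-b$. As in Proposition \ref{uniq}, $\beta$ is inconspicuous. The profit of an inconspicuous strategy does not depend on the pricing rule, so
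\[
\gamma_T=\cJ_T(\alpha^T,H)\le\cJ_T(\alpha,H)=\cJ_T(\beta,H^T)-\frac c2\|b\|_T^2
\le\gamma_T-\frac c2\big(\|\beta-\alpha^T\|_T^2+\|b\|_T^2\big).
\]
Hence $\alpha=\alpha^T$, and the price follows by rationality.

IV) \emph{Comparison with the stationary market.} Let $\sigma_z\equiv1$. The restriction of $\alpha^*$ to $[0,T]$ is admissible, the increments of $B$ before time $0$ serving as private randomization. It is inconspicuous, since the market makers now know less than in Section 3, and it earns $\gamma T$ by Lemma \ref{incon}. So (\ref{lossT}) gives
\[
\frac c2\|\alpha^*-\alpha^T\|_T^2\le\gamma_T-\gamma T .
\]

It remains to show that $\gamma_T\le\gamma(T+\delta)$. Enlarge the basis by an independent uniform phase in $\R/(T+\delta)\mathbb Z$, known to the insider and rotated by the shifts. The phase cuts $\R$ into blocks of length $T+\delta$. In each block let the insider wait for a time $\delta$, and then follow the shifted copy of $\alpha^T$. This is an admissible stationary strategy.

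Condition on the phase. In the market of Section 2, the public information during a block is contained in the $\sigma$-field generated by the finite horizon public information of that block, the noises of the earlier blocks, and the noise trades of the waiting period. The last two are jointly independent of the first and of the current trading rate. Hence the strategy is inconspicuous. Since $K$ is supported in $\Delta$, we have $\E[U_t\alpha_t^T]=\E[Z_t\alpha^T_t]$, so by (\ref{same}) the strategy earns $\gamma_T/(T+\delta)$ per unit of time. By (\ref{loss}), applied on the enlarged basis, this is at most $\gamma$.
\end{proof}

\section{Conclusion}

When Gaussian news is published with a bounded delay, and the insider pays a quadratic cost, the market with a linear payoff has a unique equilibrium strategy and price, both in the stationary setting and on a finite horizon. The publications do not expose the insider, because by the time an item appears her trading rate has become independent of it. What they limit is the profit that she can obtain from a given amount of trading. For a fixed delay this limit is the sine bound, and the price dynamics of the frictionless market without publications are recovered at the mean square rate $\pi^2/(4\delta)$.

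Three problems remain open. For a nonlinear payoff, Proposition \ref{general} gives a bound but no equilibrium. If the insider does not know the publication dates, the strategy (\ref{strat}) is no longer available to her. Finally, it would be interesting to describe all the equilibria of the frictionless market, of which the vanishing cost limit selects one when the delay is fixed.

\appendix
\section{Proof of Lemmas \ref{ylem} and \ref{klem}}

\begin{proof}[Proof of Lemma \ref{ylem}]
With $x=e^\phi$, the integral in (\ref{gamma}) becomes $\int_0^\delta(\phi'^2+Fe^{-2\phi})\,dr$. On $\{\phi\in H^1:\phi(0)=\log c\}$ this functional is continuous, coercive and strictly convex. It therefore has exactly one critical point, its minimizer, which is characterized by
\[
\phi'(r)=\int_r^\delta Fe^{-2\phi}\,dr' .
\]
For $y=e^\phi$ this is equivalent to (\ref{yeq}). It also shows that $y'\ge0$ and $\lambda=c\int_0^\delta Fy^{-2}dr$.

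Define $Q$ by the first expression in (\ref{Qdef}). Then $y''=-Qy$ and $Q(\delta)=0$. As measures,
\[
dQ=y^{-2}dF-2y'y^{-2}(y''+Qy)\,dr=-y^{-2}d\nu ,
\]
which gives the second expression. Finally,
\[
\lambda-\frac c2\int_0^\delta Q\,dr=\frac c2\int_0^\delta\frac{2F-(F-y'^2)}{y^2}\,dr,
\]
and this is the minimum in (\ref{gamma}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{klem}]
\emph{The kernels $k$ and $n_a$.} The equations for $g$ and $h$ give
\begin{equation}\label{gprime}
g'(r)=\int_r^\delta e^{-z(x-r)}Q(x)g(x)\,dx,\qquad
h'(r)=e^{-zr}-\int_0^re^{-z(r-x)}Q(x)h(x)\,dx .
\end{equation}
For $u\ge0$, consider the equations
\begin{align}
k(r,u)&=\int_{(r+u)\wedge\delta}^\delta Q\,dx-\int_r^\delta Q(x)\int_0^{(x-r)\wedge u}k(x,u-v)\,dv\,dx,\label{keq}\\
m(r,u)&=1_{[0,r]}(u)-\int_0^rQ(x)\int_0^{(r-x)\wedge u}m(x,u-v)\,dv\,dx.\label{meq}
\end{align}
Their Picard series converge uniformly, the $j$-th terms being $O((\delta^2Q(0))^j/j!)$. By induction on the terms, $k$ is continuous and vanishes for $u\ge\delta-r$, while $m$ vanishes for $u>r$. Taking transforms in $u$, we find that $1-\hat k(r,\cdot)$ and $\hat m(r,\cdot)$ solve the integrated forms of (\ref{gprime}). Hence they equal $g$ and $h$. Set $k=k(0,\cdot)$ and $n_a=m(a,\cdot)/y(a)$. Equation (\ref{keq}) gives $k(0)=\int_0^\delta Q\,dr$.

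At $z=0$ we have $d(h'y'+Qhy)=hy\,dQ=-(h/y)\,d\nu$. The function $h'y'+Qhy$ equals $\lambda$ at $0$ and vanishes at $\delta$, so $\int\hat n_a(0)\,\nu(da)=\lambda$. This proves part 1. Note also that $g(r,0)=y(r)/y(\delta)$, and hence $\psi(r,0)=y(r)$.

\emph{Absence of zeros.} Let $\operatorname{Re}z\ge0$. On any interval $[r_0,\delta]$ on which $g\ne0$, the functions $\rho=g'/g$ and $\rho_0=y'/y\ge0$ satisfy
\[
\rho(r)=\int_r^\delta e^{-z(x-r)}(Q+\rho^2)\,dx,\qquad\rho_0(r)=\int_r^\delta(Q+\rho_0^2)\,dx .
\]
Since $Q\ge0$, it follows that
\[
(|\rho|-\rho_0)^+(r)\le\int_r^\delta(|\rho|+\rho_0)(|\rho|-\rho_0)^+dx .
\]
Gronwall's inequality gives $|\rho|\le\rho_0$, and so $|g(r,z)|\ge y(r)/y(\delta)\ge c/y(\delta)$ on the interval. By continuity $g$ cannot reach zero on $[0,\delta]$. In particular $G(z)\ne0$.

\emph{The kernels $\ell$ and $\kappa_a$.} The entire function $G=1-\hat k$ tends to $1$ as $|z|\to\infty$ in $\{\operatorname{Re}z\ge-1\}$. It therefore has no zeros in $\{\operatorname{Re}z\ge-\varepsilon\}$ for some $\varepsilon>0$. The Paley--Wiener theorem \cite[Theorem 2.4.1]{GLS} states that if $\varphi\in L^1(0,\infty)$ and $1-\hat\varphi$ has no zeros in the closed right half plane, then $(1-\hat\varphi)^{-1}-1$ is the transform of a function in $L^1(0,\infty)$. Applied to $e^{\varepsilon u}k(u)$, it gives $1/G=1+\hat\varrho$ with $e^{\varepsilon u}\varrho\in L^1(0,\infty)$. The function $\varrho=k+k*\varrho$ is bounded, and hence square integrable. This proves the first claim of part 4.

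It follows that $\psi(a,z)$, $e^{-za}\psi(a,z)$ and, by (\ref{gprime}), $\psi'(0,z)$ are transforms of real measures on $[0,\infty)$ whose total variations integrate $e^{\varepsilon u}$, uniformly in $a$. For such a measure $\mu$, the function $(\hat\mu(0)-\hat\mu(z))/z$ is the transform of the tail $u\mapsto\mu((u,\infty))$, which is $O(e^{-\varepsilon u})$. Since $\psi(r,0)=y(r)$, this defines $\ell$ and $\kappa_a$. The measure of $\psi'(0,z)$ is absolutely continuous and has mass $\lambda$. The measure of $e^{-za}\psi(a,z)/y(a)$ has mass one, is carried by $[a,\infty)$, and has an atom of size $c/y(a)$ at $a$. This proves part 2.

\emph{The identities.} Let $z\ne0$ be imaginary, so that $\bar g=g(\cdot,-z)$. Differentiation shows that $g\bar g'-\bar gg'+zg\bar g$ is constant in $r$. Comparing its values at $0$ and $\delta$, we get
\begin{equation}\label{wr}
G\,\bar g'(0)-\overline G\,g'(0)+z|G|^2=z .
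\end{equation}
Since $\hat\ell+\overline{\hat\ell}=(\bar\psi'(0)-\psi'(0))/z$, multiplying (\ref{wr}) by $c/(z|G|^2)$ gives (\ref{conc}).

Both $\bar g$ and $e^{-zr}g$ solve the differential equation for $h$. By (\ref{wr}), the two sides of
\begin{equation}\label{hg}
z\,h(r)=G\,\bar g(r)-\overline G\,e^{-zr}g(r)
\end{equation}
have the same value and derivative at $r=0$, so they coincide. In particular $h'(\delta)=\overline Ge^{-z\delta}$. As $\operatorname{Re}z=0$, we also have
\[
d\big(|h'|^2+Q|h|^2\big)=|h|^2dQ=-|h|^2y^{-2}d\nu ,
\]
and integrating over $(0,\delta]$ gives (\ref{unit}). Both (\ref{unit}) and (\ref{conc}) extend to $z=0$ by continuity.

Finally, (\ref{hg}) at $r=a$ reads $c|G|^{-2}h(a)=(\bar\psi(a)-e^{-za}\psi(a))/z$. Therefore
\[
\hat\kappa_a-c\,|G|^{-2}\hat n_a=\frac1z\Big(1-\frac{\bar\psi(a)}{y(a)}\Big)
=-\overline{\frac1z\Big(1-\frac{\psi(a)}{y(a)}\Big)} .
\]
The expression under the bar is the transform of an exponentially decaying tail on $[0,\infty)$, and conjugation reflects this kernel. This completes part 4.
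\end{proof}

\section{Proof of Proposition \ref{general}}

We may assume that $V=f(Z_1)$ has mean zero and variance one. Let $\cF^Y_t$ and $\cF^Z_t$ be the natural filtrations, taken to be trivial for $t<0$ and constant for $t\ge1$, and put $\alpha=0$ outside $[0,1]$. For $w\le t$ let $\cG_{t,w}=\cF^Y_t\vee\cF_w^Z$, and define
\begin{align*}
R(t,w)&=\E\big[\E[V|\cG_{t,w}]^2\big], &
C(t,w)&=\E\big[\operatorname{Cov}(V,\alpha_t|\cG_{t,w})\big],\\
L(u)&=\int_0^1C(t,t-u)\,dt, &
S(u)&=\int_0^1\E\big[\operatorname{Var}(\alpha_t|\cG_{t,t-u})\big]\,dt .
\end{align*}
The profit to be bounded is $L(\delta)$. The function $S$ is nondecreasing, with values in $[0,A]$. Also $L(0)=0$, because $\E[V|\cF_t]$ is $\cF_t^Z$ measurable.

Fix $w$. For $t\in[w\vee0,1]$ we have $\cG_{t,w}\subset\cF_t$, so the innovation $dI_t=dY_t-\E[\alpha_t|\cG_{t,w}]\,dt$ is a Brownian motion in the filtration $(\cG_{t,w})_t$. For $w\le t<t'$, the variable $\xi=\int_t^{t'}C(s,w)\,dI_s$ is $\cG_{t',w}$ measurable and orthogonal to $L^2(\cG_{t,w})$. Since $V$ is independent of $B$, it satisfies $\E[V\xi]=\int_t^{t'}C(s,w)^2ds=\E[\xi^2]$. Bessel's inequality gives
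\begin{equation}\label{bes}
R(t',w)-R(t,w)\ge\int_t^{t'}C(s,w)^2\,ds .
\end{equation}

Let $0\le u<u'$ and $\tau=u'-u$. The function $t\mapsto R(t,t-u)$ increases from $0$ to $1$, so
\[
\int_\R\big(R(t,t-u)-R(t-\tau,t-u')\big)\,dt=\tau .
\]
Using (\ref{bes}), and then the Cauchy--Schwarz inequality on $[0,1]$, we obtain
\begin{align*}
0\le\int_\R\big(R(t,t-u)-R(t,t-u')\big)\,dt
&=\tau-\int_\R\big(R(w+u',w)-R(w+u,w)\big)\,dw\\
&\le\int_u^{u'}\big(1-L(x)^2\big)\,dx .
\end{align*}
The difference $C(t,t-u')-C(t,t-u)$ is the covariance between the changes in the conditional expectations of $V$ and of $\alpha_t$ when $\cG_{t,t-u'}$ is enlarged to $\cG_{t,t-u}$. Another application of the Cauchy--Schwarz inequality therefore gives
\[
\big(L(u')-L(u)\big)^2\le\big(S(u')-S(u)\big)\int_u^{u'}\big(1-L(x)^2\big)\,dx .
\]
The last two displays show that $L$ is absolutely continuous, that $|L|\le1$, and that $L'^2\le S'(1-L^2)$ almost everywhere. Hence $|(\arcsin\vartheta L)'|\le\sqrt{S'}$ for every $\vartheta\in(0,1)$. Integrating and letting $\vartheta\uparrow1$, we conclude that
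\[
\arcsin L(\delta)\le\int_0^\delta\sqrt{S'(u)}\,du\le\sqrt{\delta A},
\]
which is the claim. \qed

\end{document}
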